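# Minimum Distance Index for BSS: A Short Proof of the Asymptotic Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimum distance index for complex valued linear blind source separation with $d$ signals and $p\ge d$ observed variables. Lietzén, Virta, Nordhausen, and Ilmonen (2020) proved that, if the gain matrix is within $\mathcal O_p(\gamma_n^{-1})$ of $(\mathbf I_d\ \ \mathbf 0)$ and $\gamma_n\to\infty$, then $d$ times the squared index equals the squared norm of the off-diagonal part of the gain matrix, up to $o_p(\gamma_n^{-2})$. We derive this theorem from one deterministic inequality, proved by normalizing the rows and completing a square. The argument also sharpens the error term to $\mathcal O_p(\gamma_n^{-3})$.

*Keywords*: blind source separation, minimum distance index, limiting distribution.

## 1. Introduction

Measurements in signal processing and biomedical imaging are often modeled as unknown linear combinations of hidden sources. Blind source separation (BSS) aims to undo the mixing, see Comon and Jutten (2010). The order, scales and phases of the sources are typically not identifiable, so a measure of separation quality should ignore them.

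The minimum distance index (MDI) of Ilmonen, Nordhausen, Oja, and Ollila (2010, 2012) does so by minimizing over these ambiguities. For real square matrices and asymptotically normal estimators, those authors showed that only the off-diagonal entries of the gain matrix affect the limiting distribution of the index, see Ilmonen *et al.* (2012, Theorem 4.2). A complex version of the index is due to Lietzén, Nordhausen, and Ilmonen (2016), and a real non-square version to Virta, Nordhausen, and Oja (2016). The main result of Lietzén, Virta, Nordhausen, and Ilmonen (2020), their Theorem 9, gives the off-diagonal expansion for complex non-square matrices and arbitrary rates of convergence.

The proof in Lietzén *et al.* (2020) follows the random matrix at which the minimum is attained. Its scaling part is computed by differentiation, and its consistency is obtained from an M-estimation theorem of Arcones (1998). Its permutation part needs a separate rate argument, for whose details the reader is referred to Ilmonen *et al.* (2012). A matrix product is then expanded into seven terms, and a further calculation shows that the diagonal contributions cancel.

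In this paper, we instead bound the value of the minimum for one fixed matrix. This removes all of the above steps, and no earlier result on the MDI is used. Section 2 fixes the notation. The complete proof consists of Lemma 2 in Section 3 and one further line in Section 4.

## 2. BSS model and notation

Let $1\le d\le p$. The observed vector is $\mathbf x=\boldsymbol\Omega\mathbf z$, where $\boldsymbol\Omega\in\mathbb C^{p\times p}$ is invertible and the first $d$ components of the latent vector $\mathbf z$ are the signals. An unmixing estimate $\hat{\boldsymbol\Gamma}\in\mathbb C^{d\times p}$ is assessed through its gain matrix $\hat{\boldsymbol\Gamma}\boldsymbol\Omega$, whose ideal value is $\mathfrak I=(\mathbf I_d\ \ \mathbf 0)\in\mathbb R^{d\times p}$. The model serves only as motivation, as the results concern general $d\times p$ matrices.

The rows of $\mathbf A=(a_{jk})$ are denoted by $\mathbf a_1,\dots,\mathbf a_d$, and those of $\mathfrak I$ by $\mathbf e_1,\dots,\mathbf e_d$. Replacing $a_{11},\dots,a_{dd}$ by zeros gives the matrix $\operatorname{off}(\mathbf A)$. We write $a^*$ for the complex conjugate of $a$, and $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

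## 3. A deterministic bound for the MDI

We first recall the index. Let $\mathcal C^d$ be the group of complex $d\times d$ matrices with exactly one nonzero entry in each row and each column. By the polar form of a complex number, these are exactly the products of a permutation matrix, a diagonal phase-shift matrix and a positive diagonal matrix.

**Definition 1** (Lietzén *et al.* 2020). For $\mathbf A\in\mathbb C^{d\times p}$, put
$$
\varrho(\mathbf A)=\inf_{\mathbf C\in\mathcal C^d}\|\mathbf C\mathbf A-\mathfrak I\|.
$$
The MDI of $\hat{\boldsymbol\Gamma}$ is $\varrho(\hat{\boldsymbol\Gamma}\boldsymbol\Omega)/\sqrt d$.

Written row by row, the definition reads
$$
\varrho(\mathbf A)^2=\inf_{\pi,\,c_1,\dots,c_d}\ \sum_{j=1}^d\|c_j\mathbf a_j-\mathbf e_{\pi(j)}\|^2, \tag{1}
$$
where $\pi$ runs over the permutations of $\{1,\dots,d\}$ and each $c_j$ over $\mathbb C\setminus\{0\}$. In particular, multiplying rows by nonzero numbers does not change $\varrho$. As an infimum of continuous functions, $\varrho$ is upper semicontinuous and hence measurable.

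**Lemma 2.** *Let $\mathbf A\in\mathbb C^{d\times p}$ and $\varepsilon=\|\mathbf A-\mathfrak I\|$. Then*
$$
\Big|\varrho(\mathbf A)^2-\|\operatorname{off}(\mathbf A)\|^2\Big|\le 2\varepsilon^3 .
$$

*Proof of Lemma 2.* Both $\varrho(\mathbf A)$ and $\|\operatorname{off}(\mathbf A)\|$ lie in $[0,\varepsilon]$, because $\mathbf I_d\in\mathcal C^d$ and $\operatorname{off}(\mathbf A)=\operatorname{off}(\mathbf A-\mathfrak I)$. This settles the case $\varepsilon\ge1/2$, where $\varepsilon^2\le2\varepsilon^3$.

Let $\varepsilon<1/2$, so that $|a_{jk}|<1/2<|a_{jj}|$ whenever $k\ne j$. Let $\mathbf U$ be the matrix with the unit rows $\mathbf u_j=\mathbf a_j/\|\mathbf a_j\|$. For $c\in\mathbb C$ and $j,k\le d$, completing the square gives
$$
\|c\,\mathbf u_j-\mathbf e_k\|^2=|c-u_{jk}^*|^2+1-|u_{jk}|^2\ \ge\ 1-|u_{jj}|^2, \tag{2}
$$
with equality when $k=j$ and $c=u_{jj}^*\neq0$. Hence, by Eq. (1),
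$$
\varrho(\mathbf A)^2=\varrho(\mathbf U)^2=\sum_{j=1}^d\big(1-|u_{jj}|^2\big)=\|\operatorname{off}(\mathbf U)\|^2. \tag{3}
$$
Row $j$ of $\operatorname{off}(\mathbf A)$ is row $j$ of $\operatorname{off}(\mathbf U)$ multiplied by $\|\mathbf a_j\|$. This factor lies in $[1-\varepsilon,1+\varepsilon]$, since $\|\mathbf a_j-\mathbf e_j\|\le\varepsilon$. Therefore,
$$
(1-\varepsilon)\,\varrho(\mathbf A)\le\|\operatorname{off}(\mathbf A)\|\le(1+\varepsilon)\,\varrho(\mathbf A). \tag{4}
$$
Thus $\varrho(\mathbf A)$ and $\|\operatorname{off}(\mathbf A)\|$ differ by at most $\varepsilon\varrho(\mathbf A)\le\varepsilon^2$, and their sum is at most $2\varepsilon$. Multiplying the two bounds gives the claim. $\square$

**Remark 3.** Row normalization comes from the known assignment formula for the MDI, see Ilmonen *et al.* (2012, Lemma 4.1) and Lietzén *et al.* (2020, Theorem 3). Eq. (3) is a special case of that formula. In other notation, it appears in the proof of Theorem 8 of the latter paper, where it relates the index to signal-to-noise ratios. Rescaled rows are also used by Ilmonen *et al.* (2012, Theorem 3.4) for the asymptotics of a different index. Our contribution is the comparison in Eq. (4), together with the observation that it replaces the whole stochastic analysis of the minimizer.

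Although we do not need the general assignment formula, the same completed square proves it too.

**Proposition 4** (Lietzén *et al.* 2020, Theorem 3). *Let $\mathbf A\in\mathbb C^{d\times p}$. Put $\tilde a_{jk}=|a_{jk}|^2/\|\mathbf a_j\|^2$ if $\mathbf a_j\ne\mathbf 0$, and $\tilde a_{jk}=0$ otherwise. Then*
$$
\varrho(\mathbf A)^2=d-\max_\pi\sum_{j=1}^d\tilde a_{j\pi(j)} .
$$

*Proof of Proposition 4.* The identity in Eq. (2) holds for every unit vector $\mathbf u_j$, and $\mathbb C\setminus\{0\}$ is dense in $\mathbb C$. Hence $\inf_{c\neq0}\|c\,\mathbf a_j-\mathbf e_k\|^2=1-\tilde a_{jk}$ for each nonzero row. For a zero row, both sides equal one. Now take the infimum in Eq. (1), first over the $c_j$ and then over $\pi$. $\square$

## 4. Asymptotic behavior

We now apply Lemma 2 to random matrices. As usual, $\mathcal O_p(1)$ means bounded in probability, and $o_p(1)$ means convergent to zero in probability. For matrices of a fixed size, the entries are $\mathcal O_p(1)$ if and only if the norm is. The following is Theorem 9 of Lietzén *et al.* (2020), with a rate added to the remainder and with no monotonicity required of $\gamma_n$.

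**Theorem 5.** *Fix $1\le d\le p$. Suppose that the real numbers $\gamma_n$ tend to infinity and that the random matrices $\hat{\mathbf A}_n\in\mathbb C^{d\times p}$ satisfy $\gamma_n(\hat{\mathbf A}_n-\mathfrak I)=\mathcal O_p(1)$. Then*
$$
\gamma_n^2\,\varrho(\hat{\mathbf A}_n)^2=\gamma_n^2\,\|\operatorname{off}(\hat{\mathbf A}_n)\|^2+\mathcal O_p(\gamma_n^{-1}).
$$
*In particular, the remainder is $o_p(1)$.*

*Proof of Theorem 5.* As soon as $\gamma_n>0$, Lemma 2 gives
$$
\gamma_n^2\,\Big|\varrho(\hat{\mathbf A}_n)^2-\|\operatorname{off}(\hat{\mathbf A}_n)\|^2\Big|
\le\frac{2}{\gamma_n}\,\big\|\gamma_n(\hat{\mathbf A}_n-\mathfrak I)\big\|^3=\mathcal O_p(\gamma_n^{-1}).\qquad\square
$$

**Remark 6.** The order of the remainder cannot be improved in general. Take $d=1$, $p=2$ and $\mathbf A=(1+t\ \ \ t)$ with small $t>0$. By Eq. (3),
$$
\varrho(\mathbf A)^2-\|\operatorname{off}(\mathbf A)\|^2=\frac{t^2}{1+2t+2t^2}-t^2=-2t^3+O(t^4).
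$$
With $t=1/\gamma_n$, the remainder in Theorem 5 is asymptotic to $-2/\gamma_n$.

The limiting distribution of the squared index follows in the standard way. The normal case below, with $\gamma_n=\sqrt n$, is Corollary 10 of Lietzén *et al.* (2020).

**Corollary 7.** *Fix $1\le d\le p$. Suppose that $\gamma_n\to\infty$ and that $\gamma_n(\hat{\mathbf A}_n-\mathfrak I)$ converges in distribution to a random matrix $\mathbf Z\in\mathbb C^{d\times p}$. Then*
$$
\frac{\gamma_n^2}{d}\,\varrho(\hat{\mathbf A}_n)^2\ \xrightarrow{\ \mathcal D\ }\ \frac1d\,\|\operatorname{off}(\mathbf Z)\|^2 .
$$
*Suppose further that the vector $\boldsymbol\zeta$, obtained by stacking $\operatorname{vec}(\operatorname{Re}\mathbf Z)$ and $\operatorname{vec}(\operatorname{Im}\mathbf Z)$, has the distribution $\mathcal N_{2dp}(\mathbf 0,\boldsymbol\Sigma)$. Put $\mathbf Q=\mathbf I_2\otimes\big(\mathbf I_{dp}-\operatorname{diag}(\operatorname{vec}\mathfrak I)\big)$. Then the limit has the law of $d^{-1}\sum_{j=1}^{\ell}\lambda_j\xi_j^2$. Here the $\xi_j$ are independent standard normal variables, and $\lambda_1,\dots,\lambda_\ell$ are the nonzero eigenvalues of $\mathbf Q\boldsymbol\Sigma\mathbf Q$, repeated according to multiplicity.*

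*Proof of Corollary 7.* A sequence that converges in distribution is bounded in probability, so Theorem 5 applies. The continuous mapping theorem and Slutsky's theorem then give the first claim.

The matrix $\mathbf Q$ sets to zero those coordinates of $\boldsymbol\zeta$ that come from the main diagonal of $\mathbf Z$. Hence $\|\operatorname{off}(\mathbf Z)\|^2=\|\mathbf Q\boldsymbol\zeta\|^2$, where $\mathbf Q\boldsymbol\zeta\sim\mathcal N_{2dp}(\mathbf 0,\mathbf Q\boldsymbol\Sigma\mathbf Q)$. In an orthonormal eigenbasis of $\mathbf Q\boldsymbol\Sigma\mathbf Q$, the coordinates of $\mathbf Q\boldsymbol\zeta$ are independent centered normal variables whose variances are the eigenvalues. Summing their squares gives the second claim. $\square$

## 5. Final remarks

Eq. (3) explains why the diagonal of the gain matrix is absent from the limit. Near $\mathfrak I$, the distance $\varrho$ is exactly the off-diagonal norm of the row-normalized matrix. The diagonal enters only through the row lengths, and these tend to one.

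The constant in Lemma 2 does not depend on $d$ or $p$. Consequently, Theorem 5 and its proof remain valid when the dimensions vary with $n$, provided that the hypothesis is imposed on the Frobenius norm, $\gamma_n\|\hat{\mathbf A}_n-\mathfrak I\|=\mathcal O_p(1)$.

The proofs of Lemma 2 and Theorem 5 also hold verbatim over $\mathbb R$. Taking $d=p\ge2$ and $\gamma_n=\sqrt n$, and dividing by $p-1$, recovers the expansion in Ilmonen *et al.* (2012, Theorem 4.2).
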